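# THE WORST-CASE ITERATION COUNT OF THE TWO-WEIGHT ITERATIVE REWEIGHTED ALGORITHM FOR POISSONIAN DEBLURRING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Jung, and Yun restore images with Poisson noise by an iterative reweighted algorithm with two scalar weights, one for the first order and one for the second order total variation. Their descent inequality leads to an $O(\varepsilon^{-2})$ bound on the number of iterations before the relative change falls below $\varepsilon$. We determine the true order, for exactly solved subproblems and fixed parameters normalized per pixel. For strongly convex fitting terms of a given modulus, the count is $O(\varepsilon^{-2}\log^{-2}(1/\varepsilon))$, whatever the image size. If the initial smoothing parameter is below a threshold independent of $\varepsilon$, this order is attained by Poisson deblurring problems with worst-case data and a blur kernel arbitrarily concentrated at the origin. With only one regularizer, the count is $O(1/\varepsilon)$. We also construct a differentiable strongly convex fitting term, not of Poisson type, for which the iterates do not converge.

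*Key words and phrases.* Iterative reweighted algorithm, Poisson image restoration, iteration complexity, Hilbert curve.

## 1. Introduction

A photon counting device records a blurred image $Au$ through noisy data $b$. A standard way to recover $u$ is to minimize the Poisson fitting term

$$f(u)=\frac1n\big(\langle \mathbf 1,Au\rangle-\langle b,\log (Au)\rangle\big) \tag{1}$$

plus a regularizer, where $n$ is the number of pixels. Total variation (TV) keeps edges, while second order TV keeps ramps. Their averages over the pixels are

$$R_1(u)=\frac1n\sum_j|(\nabla u)_j|,\qquad R_2(u)=\frac1n\sum_j|(\nabla^2u)_j|,\qquad R=(R_1,R_2).$$

Following Oh et al. [12], Jeong, Jung, and Yun [10] studied the model

$$\min_{u\in U}\ f(u)+\Phi(R(u)),\qquad \Phi(s)=\lambda_1s_1^{\alpha_1}+\lambda_2s_2^{\alpha_2}, \tag{2}$$

with $0<\alpha_1,\alpha_2<1$. We take $U=[\upsilon,1]^n$ with $0<\upsilon\le 1/4$ and use the finite differences of [10]. We have divided their objective by $n$, so their $c_i$ is $n^{1-\alpha_i}\lambda_i$. As in their convergence analysis, each power is applied to a whole regularizer. Their iterative reweighted algorithm (IRA) therefore has two scalar weights. We do not consider variants with one weight per pixel.

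For strongly convex $f$, the inequality [10, (17)] shows that IRA meets its stopping rule with tolerance $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. With fixed smoothing, IRA is a form of the difference-of-convex algorithm, and for that algorithm this order is sharp; see Abbaszadehpeivasti, de Klerk, and Zamani [1], and the later work [8, 13]. The slow examples there are functions designed for the purpose, and they do not decide what happens in (2). Kurdyka–Łojasiewicz arguments, such as those of Ochs et al. [11], give constants that depend on the instance. The improved bounds known in low dimension [4] concern methods that may query arbitrary points.

We show that, over mildly blurred Poisson problems of all sizes, and for a sufficiently small initial smoothing parameter, the worst-case number of iterations is of the exact order

$$\frac{1}{\varepsilon^2\log^2(1/\varepsilon)}.$$

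This holds for every fixed choice of $\alpha_i\in(0,1)$ and $\lambda_i>0$. Thus the estimate from [10] can be improved by two logarithms and no further. With a single regularizer the count is $O(1/\varepsilon)$, so combining the two total variations nearly squares the bound. We also disprove the assertion in [10, Remark 2.6] that the whole sequence converges for every differentiable strongly convex fitting term.

The upper bound follows from a packing inequality in the plane of the two weights. It is akin to the quantitative Sard theorem of Yomdin [17], at the borderline smoothness studied by Bates [3]. For the lower bound, we drive $R(u^k)$ along a Hilbert curve [9] with gaps, in the spirit of Whitney's example [16]. Interpolating a function through prescribed iterates is a known technique [5, 6]. Here we must go further and reproduce the orbit with the fitting term (1) and a true convolution.

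In our notation, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|u\|^2=\frac1n\sum_ju_j^2$. The $R_i$ are seminorms with $R_i(u)\le8\|u\|$. Inequalities between vectors are componentwise, and $\mathcal P_U$ is the projection onto $U$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the fixed parameters, and never on $n$ or $\varepsilon$.

## 2. An upper bound for the iterative reweighted algorithm

In this section, we recall IRA and bound its number of iterations. Fix $\eta_0>0$ and $\nu\in(0,1]$. The cases $\nu<1$ and $\nu=1$ are Algorithms 1 and 3 of [10].

---
**Algorithm 1** IRA

Given $u^0\in U$, repeat for $k=0,1,\dots$:

1. $s^k=R(u^k)+\eta_k\mathbf 1$ and $w^k=\nabla\Phi(s^k)$.
2. $u^{k+1}=\arg\min_{u\in U}\ f(u)+\langle w^k,R(u)\rangle$.
3. $\eta_{k+1}=\nu\eta_k$.
---

Let $T_\varepsilon$ be the first $k$ that satisfies the stopping rule [10, (23)],

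$$\|u^{k+1}-u^k\|\le\varepsilon\|u^k\|.$$

We call $f$ *$\zeta$-strongly convex* if $f-\frac\zeta2\|\cdot\|^2$ is continuous and convex on $U$. Let $\mathcal D$ be the class of pairs $(A,b)$, of any image size, such that $b\ge\frac14\mathbf 1$ and $A$ is a periodic convolution with a nonzero, nonnegative kernel that has at least $3/4$ of its mass at the origin. If the mass is $\kappa$, then $\|Av\|\ge\frac\kappa2\|v\|$, and $Au\le\kappa\mathbf 1$ on $U$. Hence

$$\frac1n\sum_j b_j\frac{(Av)_j^2}{(Au)_j^2}\ge\frac1{16}\|v\|^2,$$

so (1) is $\frac1{16}$-strongly convex for every pair in $\mathcal D$.

The following lemma is the source of the logarithms. A plain area count would give only $N=O(S^2)$.

**Lemma 2.1.** *Let $x_1,\dots,x_N$ lie in a square of side $S\ge2$ and satisfy $|x_j-x_k|^2\ge|j-k|$ for all $j,k$. Then $N\le CS^2/\log^2S$ with an absolute constant $C$.*

*Proof.* We may assume $N\ge4$. Put

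$$d(x)=\min_k|x-x_k|,\qquad \phi(x)=\min_k\big(k+2|x-x_k|^2\big).$$

Given $x$, let $j$ attain the first minimum and $k$ the second, and let $r=|x-x_k|$. Then $2(r^2-d^2)\le j-k\le(r+d)^2$. This gives $r\le3d$, and also $k+2r^2\ge j-2d^2$. Therefore

$$|\nabla\phi|\le12d\ \text{ a.e.},\qquad |\phi(x)-j|\le2d(x)^2. \tag{3}$$

For $1\le m\le\log_4N$, define

$$\Omega_m(a)=\{d<2^m,\ a<\phi<a+4^m\},\qquad A_m=4^{-m}\inf_{[a,a+4^m]\subset[0,N]}\operatorname{area}\Omega_m(a).$$

By (3), $\Omega_1(a)$ contains the open disc of radius $1/2$ about $x_j$ for any integer $j\in[a+1,a+3]$. Thus $A_1\ge\pi/16$.

Fix $m\ge2$ and a set $\Omega=\Omega_m(a)$ occurring in the infimum. For $1\le l<m$, put $\rho=2^l$ and divide $(a,a+4^m)$ into $4^{m-l-1}$ open intervals $I$ of length $4\rho^2$. The functions

$$\chi_I=\min\big\{1,\ (2-d/\rho)_+,\ \rho^{-2}\operatorname{dist}(\phi,\mathbb R\setminus I)\big\}$$

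are Lipschitz with compact support. The sets $\{\chi_I>0\}$ are disjoint and lie in $\Omega\cap\{d<2\rho\}$. We have $|\nabla\chi_I|\le12d/\rho^2$ a.e., by (3) and because the second entry is below $1$ only where $d>\rho$. Moreover, $\chi_I=1$ on $\Omega_l(\inf I+\rho^2)$. The planar Sobolev inequality $\|\chi\|_{L^2}\le\|\nabla\chi\|_{L^1}$ now gives $\rho\sqrt{A_l}\le\int|\nabla\chi_I|$. Summing over $I$ and multiplying by $\rho$, we obtain

$$4^{m-1}\sqrt{A_l}\le12\int_{\Omega\cap\{d<2^{l+1}\}}\frac{d}{2^l}.$$

At each point, the sum of $d/2^l$ over all $l$ with $d<2^{l+1}$ is at most $4$. Hence

$$A_m\ge\frac1{192}\sum_{l=1}^{m-1}\sqrt{A_l},$$

and induction gives $\sqrt{A_m}\ge m/768$.

Finally, let $m=\lfloor\log_4N\rfloor$. From $2S^2\ge N-1$ we get $S\ge2^{m-1}$, so $\Omega_m(0)$ lies in a square of side $5S$. It follows that $5S\ge m2^m/768$, and so $N\log^2N\le CS^2$. This proves the claim when $N\ge S$. When $N<S$, the claim is immediate. □

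The next theorem needs neither smoothness of $f$ nor a bound on the initial objective value.

**Theorem 2.2.** *Let $f$ be $\zeta$-strongly convex with $\zeta>0$, and let $u^0\in U$. For all sufficiently small $\varepsilon$,*

$$T_\varepsilon\le\frac{C}{\varepsilon^2\log^2(1/\varepsilon)}.$$

*If $\lambda_1=0$ or $\lambda_2=0$, then $T_\varepsilon\le C/\varepsilon$. The constant and the range of $\varepsilon$ depend only on $\zeta,\upsilon,\alpha_i,\lambda_i,\eta_0,\nu$.*

*Proof.* Put $E_k=f(u^k)+\Phi(s^k)$ and $D(s,r)=\Phi(r)+\langle\nabla\Phi(r),s-r\rangle-\Phi(s)$. For $j\le k$, compare $u^{j+1}$ with $u^k$ in the subproblem with weights $w^j$. Together with the concavity of $\Phi$, this gives

$$E_{j+1}+\frac\zeta2\|u^k-u^{j+1}\|^2\le E_k+D(s^k,s^j)+(\eta_{j+1}-\eta_k)\langle w^j,\mathbf 1\rangle. \tag{4}$$

With $k=j<T_\varepsilon$, we get $E_j-E_{j+1}\ge\delta:=\zeta\upsilon^2\varepsilon^2/2$. The last term of (4) vanishes if $\nu=1$, and it is at most $\sum_i\lambda_i\eta_j^{\alpha_i}$ otherwise. It is therefore at most $\delta$ for $j\ge j_0$, where $j_0=O(\log(1/\varepsilon))$.

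Let $T=\min\{T_\varepsilon,\lfloor\varepsilon^{-2}\rfloor\}$. If $j<k$ are multiples of $4$ in $[j_0,T]$, then (4) yields

$$D(s^k,s^j)\ge(k-j-2)\delta\ge c\varepsilon^2(k-j). \tag{5}$$

Since $\Phi$ is singular on the axes, we localize before applying Lemma 2.1. For $k\le T$ we have $s_i^k\in[\eta_T,8+\eta_0]$. For $\alpha=\alpha_i$, subdivide this range at the points

$$a_0=\eta_T,\qquad a_{l+1}=a_l+\sqrt\varepsilon\,a_l^{1-\alpha/2}.$$

The numbers $y_l=\varepsilon^{-1/\alpha}a_l$ satisfy $y_{l+1}=y_l+y_l^{1-\alpha/2}$. In particular $y_l\ge y_0^{(1-\alpha/2)^l}$. Since $\log(1/y_0)\le C\varepsilon^{-2}$, we reach $y_l\ge1/2$ in $O(\log(1/\varepsilon))$ steps, and $y_l\geq 1$ one step later. From then on, $y_l^{\alpha/2}$ grows by at least $2^{\alpha/2}-1$ per step. Hence $O(\varepsilon^{-1/2})$ intervals cover the range, and $O(1/\varepsilon)$ rectangles cover all the $s^k$ with $k\le T$.

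Consider such a rectangle, with lower left corner $(a,a')$. The map

$$x(s)=\varepsilon^{-1}\big(a^{\alpha_1/2-1}s_1,\ (a')^{\alpha_2/2-1}s_2\big)$$

sends it onto a square of side $\varepsilon^{-1/2}$. By Taylor's formula, $D(s,r)\le C\varepsilon^2|x(s)-x(r)|^2$ on the rectangle. List in increasing order the multiples $k$ of $4$ in $[j_0,T]$ for which $s^k$ lies in the rectangle. By (5), the points $x(s^k)$ satisfy the hypothesis of Lemma 2.1 after a fixed dilation. There are thus $O(\varepsilon^{-1}\log^{-2}(1/\varepsilon))$ of them.

Summing over the rectangles gives $T=O(\varepsilon^{-2}\log^{-2}(1/\varepsilon))$. For small $\varepsilon$, this forces $T=T_\varepsilon$.

If one $\lambda_i$ is zero, then $D$ involves only the other coordinate. By (5), each of its $O(\varepsilon^{-1/2})$ intervals contains $O(\varepsilon^{-1/2})$ of the selected iterates. Hence $T_\varepsilon=O(1/\varepsilon)$. □

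## 3. Slow orbits in the plane

In this section, we construct the sequence that $R(u^k)$ will follow. From now on, $\lambda_1,\lambda_2>0$ unless stated otherwise. We fix a small $\theta\in(0,1/100]$ that depends only on $\alpha_i,\lambda_i$. This section is valid for any such $\theta$, and the required smallness is specified in Sections 4 and 5. Assume $\eta_0\le\theta$, and put

$$t^*=(4\theta,7\theta),\quad Q=\{t:|t-t^*|\le\theta/4\},\quad \bar\eta=\lim_k\eta_k,\quad \Psi(t)=\Phi(t+\bar\eta\mathbf 1).$$

Note that $\frac32t_1<t_2<2t_1$ on $Q$.

We call a finite or infinite sequence $t^0,t^1,\dots$ in $Q$ *admissible* if there is a function $h:\mathbb R^2\to\mathbb R$ with $1$-Lipschitz gradient such that $|\nabla h|\le1$ on $Q$ and

$$\nabla h(t^k)=g_k:=\nabla\Psi(t^k)-\nabla\Phi(t^{k-1}+\eta_{k-1}\mathbf 1),\qquad k\ge1. \tag{6}$$

This is the optimality condition of IRA for a planar problem in which $R$ is the identity and the fitting term is $h-\Psi$.

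We use the Whitney–Glaeser extension theorem [7, 15] in the following form. Suppose that points $t^k\in\mathbb R^2$, numbers $h_k$, and vectors $g_k$ satisfy

$$|g_j-g_k|\le\Lambda|t^j-t^k|,\qquad |h_j-h_k-\langle g_k,t^j-t^k\rangle|\le\Lambda|t^j-t^k|^2 \tag{7}$$

for all $j,k\ge1$. Then some $h$ with $C\Lambda$-Lipschitz gradient has $h(t^k)=h_k$ and $\nabla h(t^k)=g_k$, where $C$ is absolute. Consequently, a sequence in $Q$ is admissible if $|g_1|\le1/2$ and (7) holds with a sufficiently small absolute constant $\Lambda$. We always choose $h_k=\sum_{i=1}^k\langle g_i,t^i-t^{i-1}\rangle$, so that

$$h_j-h_k-\langle g_k,t^j-t^k\rangle=\pm\sum_{\min(j,k)<i\le\max(j,k)}\langle g_i-g_k,t^i-t^{i-1}\rangle. \tag{8}$$

The curve in the next lemma shows in particular that Lemma 2.1 is sharp.

**Lemma 3.1.** *For each $m\ge1$ there is a curve $\gamma:[0,4^m]\to\mathbb R^2$ such that $|\gamma|\le m2^m$, $|\gamma'|\le1$, $\gamma'$ is $16$-Lipschitz, and*

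$$|\gamma(x)-\gamma(y)|^2\ge c\min\{|x-y|,|x-y|^2\} \tag{9}$$

*with an absolute constant $c$. Moreover, $\gamma(x)\le\gamma(y)$ whenever $x\le y$ and $x\le2^{m-1}$.*

*Proof.* We define lattice paths $P_m$ in $[0,a_m]^2$ from $(0,0)$ to $(a_m,0)$. Let $P_0$ be a point, with $a_0=0$, and put $a_{m+1}=2a_m+2^m$. To form $P_{m+1}$, place four copies of $P_m$ in the corner squares of side $a_m$ of $[0,a_{m+1}]^2$:

- the lower left copy is reflected in the diagonal, so that it runs from $(0,0)$ to $(0,a_m)$;
- the upper left and upper right copies are translates;
- the lower right copy is reflected so that it runs from $(a_{m+1},a_m)$ to $(a_{m+1},0)$.

Join them in this order by three segments of length $2^m$. Then $a_m=m2^{m-1}$, and $P_m$ has length $\frac32(4^m-2^m)$.

We claim that the arc length between vertices $v,v'$ of $P_m$ is at most $24|v-v'|^2$. This is clear for $P_1$. For $m\ge1$, the path $P_{m+1}$ consists of seven pieces, and the claim holds within each piece by induction. If $v,v'$ lie in consecutive pieces with common endpoint $o$, then $\langle v-o,v'-o\rangle\le0$. So $|v-o|^2+|v'-o|^2\le|v-v'|^2$, and the two estimates add. In the remaining case $|v-v'|\ge2^{m-1}$, while the whole path has length at most $24\cdot4^{m-1}$. This proves the claim.

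Attach the segment from $(-2^m,0)$ to $(0,0)$ at the start of $P_m$. The claim persists, by the argument for consecutive pieces. Let $p$ be the arc length parametrization of this path, whose length is at least $4^m+1$. Set

$$\gamma(x)=8\int_x^{x+1/8}p(y)\,dy.$$

The bounds on $\gamma$ and $\gamma'$ and the last assertion follow directly.

If $0\le y-x\le1/2$, then $p'$ takes either one value or two orthogonal values on $[x,y+1/8]$. Thus $|\gamma(x)-\gamma(y)|\ge(y-x)/\sqrt2$. If $y-x\ge1/2$, then $d=|p(x)-p(y)|\ge1/3$, because $p$ is a self-avoiding lattice path. Rounding $x,y$ to integers gives $y-x\le1+24(d+1)^2\le393d^2$. Since $|\gamma-p|\le1/16$, we also have $|\gamma(x)-\gamma(y)|\ge d/2$. This proves (9). □

**Proposition 3.2.** *There is $\eta_*\in(0,\theta]$ with the following property. If $\eta_0\le\eta_*$ and $\mu$ is sufficiently small, then there is an admissible sequence $t^0,\dots,t^N$ with*

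$$|t^j-t^k|\ge\mu\quad(j\ne k),\qquad N\ge\frac{c}{\mu^2\log^2(1/\mu)}.$$

*Proof.* Let $K$ be a large integer. Until it is fixed, our constants do not depend on $K$, $m$, or $\eta_0$. Put $\xi_k=\sum_{j\ge k}(\eta_j-\bar\eta)$, which is zero if $\nu=1$ and decays geometrically otherwise. Take $\eta_*$ so small that $\eta_0\le1/K$ and $\xi_0\le\theta/10$. For large $m$, define

$$\sigma=\frac{\theta}{10Km2^m},\quad N=K4^m,\quad \gamma_k=t^*+K\sigma\,\gamma(k/K),\quad t^k=\gamma_k-\xi_k\mathbf 1\in Q.$$

The shift by $\xi_k$ absorbs the change in the smoothing parameter, since it gives

$$g_k=\nabla\Psi(\gamma_k-\xi_k\mathbf 1)-\nabla\Psi(\gamma_{k-1}-\xi_k\mathbf 1).$$

Write this difference as an integral of $\nabla^2\Psi$ along the curve. Lemma 3.1 then yields $|g_k|\le C\sigma$ and $|g_{k+1}-g_k|\le C\sigma(1/K+\sigma+\eta_0)\le C\sigma/K$. Hence

$$|g_j-g_k|\le\frac{C\sigma}{K}\min\{|j-k|,K\}. \tag{10}$$

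Let $j<k$, $r=k-j$, and $d=|t^k-t^j|$. We have

$$t^k-t^j=(\gamma_k-\gamma_j)+(\xi_j-\xi_k)\mathbf 1.$$

If $j\le K2^{m-1}$, both summands are nonnegative vectors. Otherwise $\xi_j=o(\sigma)$ uniformly as $m\to\infty$, while $|\gamma_k-\gamma_j|\ge c\sigma$ by (9). In both cases $d\ge\frac12|\gamma_k-\gamma_j|$ for large $m$. Using (9) again, we find

$$d^2\ge c\sigma^2r\min\{r,K\},\qquad \sum_{j<i\le k}|t^i-t^{i-1}|\le\sigma r+\sqrt2(\xi_j-\xi_k)\le\sigma r+3d. \tag{11}$$

In particular $\sigma\min\{r,K\}\le Cd$. For $j\ge1$, it follows from (10) and (11) that $|g_j-g_k|\le Cd/K$, and that the remainder (8), in either order of the two indices, has modulus at most

$$\frac{C\sigma}{K}\min\{r,K\}\,(\sigma r+3d)\le\frac{Cd^2}{K}.$$

Thus (7) holds with $\Lambda=C/K$. Fix $K$ large enough. Then the sequence is admissible for all large $m$.

By (11), distinct points are at least $c\sigma$ apart. Choose the largest $m$ for which this lower bound is at least $\mu$. Then $m2^m$ is comparable to $1/\mu$, which gives the bound on $N$. □

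## 4. A matching lower bound for Poisson deblurring

In this section, we show that IRA follows any separated admissible sequence on a suitable problem in $\mathcal D$. We first prove that a faint blur can impose linear constraints on a denoising problem.

Consider $M\times M$ images, where $3$ divides $M$, with pixels $(x,y)\in(\mathbb Z/M\mathbb Z)^2$. For $a=1,2,3$, let $z_a(u)$ be the average of $u$ over the pixels with $x\equiv a \pmod 3$. Let $\operatorname{av}(u)$ be the average over all pixels. Given positive integers $I,J$ with $M>2I+J$, define the *control pixels* $p_j=(j,0)$ for $1\le j\le J$, and the band $\mathcal B=\{(x,y):1\le|y|\le I\}$.

**Lemma 4.1.** *Let*

$$L_i(u)=z_{a_i}(u)+\sum_{j=1}^Jk_{ij}u_{p_j},\qquad 1\le i\le I,$$

*be linear forms with $\sum_iL_i=I\operatorname{av}$. Let $u^\circ\in U$ equal $1$ on $\mathcal B$, let $b^0\ge\frac14\mathbf 1$, and put*

$$\mathcal C=\{u\in U:\ u=1\text{ on }\mathcal B,\ L_i(u)=L_i(u^\circ)\text{ for all }i\},\qquad f_0(u)=\frac1n\sum_j(u_j-b^0_j\log u_j).$$

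*For small $\tau>0$ there are pairs $(A_\tau,b_\tau)\in\mathcal D$, with fitting terms $f_\tau$, such that the following hold as $\tau\to0$.*

(i) *The fraction of the kernel mass at the origin tends to $1$.*

(ii) *The data $b_\tau$ equal $b^0$ except at $I$ fixed pixels, where they tend to infinity.*

(iii) *If $0\le w_\tau\to w$, the minimizer of $f_\tau+\langle w_\tau,R\rangle$ on $U$ tends to the minimizer of $f_0+\langle w,R\rangle$ on $\mathcal C$.*

*Proof.* In this proof, constants may depend on everything except $\tau$. Put $q_i=(a_i,i)\in\mathcal B$ and $\Gamma=1+\sum_{i,j}|k_{ij}|$. Let $G$ be the sum of four kernels, each zero where it is not specified:

1. the value $3/n$ at all offsets with $x\equiv0\pmod 3$;
2. the values $k_{ij}$ at the distinct offsets $q_i-p_j$;
3. the value $\Gamma$ on the lines $y=0$ and $y=I+1$;
4. the value $\Gamma$ everywhere.

Then $G\ge0$, and

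$$(G*u)_{q_i}=L_i(u)+\Gamma n\operatorname{av}(u)+N_i(u), \tag{12}$$

where the linear form $N_i$ involves only pixels of $\mathcal B$. Indeed, an entry $k_{i'j}$ with $i'\ne i$ reads a pixel of the line $y=i-i'$, and the third kernel reads the lines $y=i$ and $y=i-I-1$.

In the sum $\sum_iN_i$, each pixel of $\mathcal B$ receives the coefficient $\Gamma$ from the third kernel. From the second kernel it receives a coefficient of modulus at most $\Gamma-1$. Hence $\sum_iN_i(u)=\sum_{j\in\mathcal B}\pi_ju_j$ with all $\pi_j\ge1$.

Let $H_\tau u=u+\tau G*u$ and $y_i=(H_\tau u^\circ)_{q_i}$. Obtain $b_\tau$ from $b^0$ by adding $\tau^{-3}y_i$ at each $q_i$. Let $A_\tau$ be the positive multiple of $H_\tau$ for which

$$\langle\mathbf 1,A_\tau u\rangle=\big(n+\tau^{-2}I(1+\Gamma n)\big)\operatorname{av}(u).$$

Then (i) and (ii) hold, and $(A_\tau,b_\tau)\in\mathcal D$ for small $\tau$.

Write $\operatorname{kl}(y,x)=x-y-y\log(x/y)$. Summing (12) over $i$ shows that, up to an additive constant,

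$$\begin{aligned}nf_\tau(u)={}&\sum_j\big(u_j-b_j^0\log(H_\tau u)_j\big)\\&+\tau^{-3}\sum_i\Big(\operatorname{kl}\big(y_i,(H_\tau u)_{q_i}\big)+1-u_{q_i}\Big)+\tau^{-2}\sum_{j\in\mathcal B}\pi_j(1-u_j).\end{aligned} \tag{13}$$

The first line tends to $nf_0$ uniformly on $U$. The terms in the second line are nonnegative on $U$. They vanish on $\mathcal C$ by (12), because $\operatorname{av}$ is constant on $\mathcal C$.

Let $u_\tau$ be the minimizer in (iii). Comparison with $u^\circ$ shows that the second line of (13) stays bounded at $u_\tau$. Thus $u_\tau\to1$ on $\mathcal B$, and $1-(u_\tau)_{q_i}=O(\tau^3)$. Since $\operatorname{kl}(y,x)\ge c(x-y)^2$ for $x,y\in[\upsilon,2]$, we also have $(H_\tau u_\tau)_{q_i}-y_i=O(\tau^{3/2})$. Hence

$$\big(G*(u_\tau-u^\circ)\big)_{q_i}=O(\tau^{1/2}).$$

By (12), every accumulation point $u$ satisfies $L_i(u-u^\circ)+\Gamma n\operatorname{av}(u-u^\circ)=0$ for all $i$. Summing over $i$ gives $\operatorname{av}(u-u^\circ)=0$, and so $u\in\mathcal C$. Comparison of $u_\tau$ with an arbitrary point of $\mathcal C$ shows that $u$ minimizes $f_0+\langle w,R\rangle$ on $\mathcal C$. This minimizer is unique, which proves (iii). □

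Next, we encode a point $t$ of the plane as an image. Put

$$Z(t)=\tfrac12\big(1+t_2-3t_1,\ 1+3t_1-2t_2,\ 1+t_2\big),\qquad Bz=\tfrac23\big(z_3-z_1,\ 2z_3-z_1-z_2\big).$$

Then $BZ(t)=t$ and $\sum_aZ_a(t)=3/2$. On $Q$ we have $\frac13<Z_1<Z_2<\frac12<Z_3<\frac23$. Let $\bar u(t)$ be the striped image that equals $Z_a(t)$ where $x\equiv a\pmod3$.

Keep only the horizontal differences in $R$, and average them over each residue class. Up to boundary terms of size $O(1/M)$, this bounds $R_1$ from below by $\frac13\sum_{a<a'}|z_a-z_{a'}|$, and $R_2$ by $\frac13\sum_a|z_1+z_2+z_3-3z_a|$. Both bounds are attained by stripes. Hence

$$R(u)\ge Bz(u)-\frac CM\mathbf 1\quad(u\in U),\qquad R(\bar u(t))=t+O(1/M)\quad(t\in Q). \tag{14}$$

**Proposition 4.2.** *Let $t^0,\dots,t^N$ be admissible, with $N\ge1$ and $|t^j-t^k|\ge\mu$ for $j\ne k$, where $\mu$ is sufficiently small. There is a pair $(A,b)\in\mathcal D$ of side $M=O(\mu^{-5})$ for which IRA, started at $u^0=\mathcal P_U(b)$, satisfies*

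$$\|u^k-\bar u(t^k)\|\le C\mu^{3/2},\qquad 0\le k\le N. \tag{15}$$

*The fraction of the kernel mass at the origin may be taken arbitrarily close to $1$.*

*Proof.* *Step 1: a concave function.* Let $h$ be as in (6), and let $\beta=Z(t^0)$. The function

$$F(t)=\frac13\sum_a\big(Z_a(t)-\beta_a\log Z_a(t)\big)$$

is convex on $\{Z>0\}$. Its first two derivatives are bounded on $Q$ by absolute constants. Put $W=h-\Psi-F$, adding a constant to $h$ so that $W(t^*)=\log2$. With constants that depend only on $\alpha_i,\lambda_i$, we have a.e. on $Q$

$$|\partial_iW|\le C\theta^{\alpha_i-1},\qquad \nabla^2W\succeq\operatorname{Diag}\big(c\theta^{\alpha_i-2}-C\big).$$

The first bound gives $\nabla W\nabla W^T\preceq\operatorname{Diag}(C\theta^{2\alpha_i-2})$. The function $\psi=e^{-W}$ has Hessian $\psi\,(\nabla W\nabla W^T-\nabla^2W)$. We may therefore fix $\theta$, depending only on $\alpha_i,\lambda_i$, so small that

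$$\tfrac14\le\psi\le\tfrac34,\qquad \theta|\nabla\psi|\le\tfrac12,\qquad \psi+|\cdot|^2\text{ is concave on }Q. \tag{16}$$

For $1\le k\le N$ and $e\in\{(\pm1,0),(0,\pm1)\}$, define the tilted tangent planes

$$\ell_{k,e}(t)=\psi(t^k)+\langle\nabla\psi(t^k)-\mu e,\ t-t^k\rangle.$$

The concavity in (16) gives $\ell_{k,e}(t)-\psi(t)\ge|t-t^k|^2-\mu|t-t^k|$ on $Q$. With the separation and the gradient bound in (16), we get

$$0\le\ell_{k,e}(t^j)-\psi(t^j)\le\tfrac34\qquad\text{for all }j,k,e. \tag{17}$$

*Step 2: a constrained denoising problem.* Let $J=4N+3$ and $I=3(4N+1)$, and let $M$ be the least multiple of $3$ with $M\ge N\mu^{-3}$. The separation gives $N=O(\mu^{-2})$, so $M=O(\mu^{-5})$.

Denote the values at the control pixels by $v_0,v_1,v_2$ and $v_{k,e}$, and put $t(u)=(v_1-\frac12,v_2-\frac12)$. Let $\mathcal C$ consist of the images $u\in U$ that equal $1$ on $\mathcal B$ and satisfy

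$$z(u)=Z(t(u)),\qquad \varphi_{k,e}(u):=v_0+1-v_{k,e}-\ell_{k,e}(t(u))=0\quad\text{for all }k,e. \tag{18}$$

These conditions are equivalent to the $I$ equations

$$z_a(u)-Z_a(t(u))+(a-2)\varphi(u)=0,\qquad a=1,2,3,$$

where $\varphi$ runs over the zero function and the $\varphi_{k,e}$. The linear parts of each triple sum to $3\operatorname{av}$, as Lemma 4.1 requires.

For $1\le j\le N$, we construct a point $\hat u^j\in\mathcal C$. Start from $\bar u(t^j)$ and set the band to $1$. Choose the control values so that $t(u)=t^j$, $v_0=\psi(t^j)$, and all $\varphi_{k,e}$ vanish. These values lie in $[\frac14,1]$ by (16) and (17). Only a fraction $O(\mu^3)$ of the pixels has changed. We can therefore restore $z(u)=Z(t^j)$ by adding a constant of size $O(\mu^3)$ to the remaining pixels of each residue class. Thus

$$\frac1n\sum_i|\hat u^j_i-\bar u(t^j)_i|=O(\mu^3),\qquad \|\hat u^j-\bar u(t^j)\|=O(\mu^{3/2}). \tag{19}$$

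Let $b^0$ be $\bar u(t^0)$ with $n$ added at the pixel of $v_0$, and define $f_0$ as in Lemma 4.1. By part (ii) of that lemma, applied with $u^\circ=\hat u^1$, the image $u^0=\mathcal P_U(b_\tau)$ does not depend on $\tau$ for small $\tau$. It differs from $\bar u(t^0)$ at only $I+1$ pixels, so it satisfies (15).

*Step 3: one iteration.* Fix $1\le k\le N$. Let $u\in\mathcal C$ and $t=t(u)$. Jensen's inequality gives $f_0(u)\ge F(t)-\log v_0$. Since $v_{k,e}\le1$, we have $v_0\le\min_e\ell_{k,e}(t)$ by (18). The tangent line of $-\log$ at $\psi(t^k)\le1$ then gives

$$-\log v_0\ge W(t^k)+\langle\nabla W(t^k),t-t^k\rangle+\mu|t-t^k|_\infty.$$

Put $\hat w^{k-1}=\nabla\Phi(t^{k-1}+\eta_{k-1}\mathbf 1)$. By (6), $\nabla(F+W)(t^k)=-\hat w^{k-1}$. The convexity of $F$ now yields

$$f_0(u)\ge(F+W)(t^k)-\langle\hat w^{k-1},t-t^k\rangle+\mu|t-t^k|_\infty.$$

Suppose that $w\ge0$ and $|w-\hat w^{k-1}|_1\le\mu$. By (14) and (18), for all $u\in\mathcal C$,

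$$f_0(u)+\langle w,R(u)\rangle\ge(F+W)(t^k)+\langle w,t^k\rangle-C\mu^3.$$

By (14) and (19), the image $\hat u^k$ attains this bound up to $O(\mu^3)$. Since $f_0$ is $\frac14$-strongly convex, the minimizer of $f_0+\langle w,R\rangle$ on $\mathcal C$ lies within $C\mu^{3/2}$ of $\hat u^k$, and hence of $\bar u(t^k)$. The constant does not depend on $k$ or $w$.

*Step 4: all iterations.* Run IRA from $u^0$ with $f_0$ and $\mathcal C$ in place of $f$ and $U$. If (15) holds at $k-1$, then $R(u^{k-1})=t^{k-1}+O(\mu^{3/2})$. Thus $|w^{k-1}-\hat w^{k-1}|_1=O(\mu^{3/2})$, which is at most $\mu$ for small $\mu$. Step 3 then gives (15) at $k$ with the same constant, so the errors do not accumulate.

By Lemma 4.1(iii) and induction, the first $N$ iterates for $(A_\tau,b_\tau)$ converge to these iterates as $\tau\to0$. A sufficiently small $\tau$ completes the proof. □

We can now prove the main result.

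**Theorem 4.3.** *Fix $\alpha_1,\alpha_2\in(0,1)$, $\lambda_1,\lambda_2>0$, $\nu\in(0,1]$, and $\upsilon\in(0,\frac14]$. There is $\eta_*>0$ such that, for each fixed $\eta_0\in(0,\eta_*]$ and all sufficiently small $\varepsilon$, IRA with the Poisson fitting term (1) and $u^0=\mathcal P_U(b)$ satisfies*

$$\frac{c}{\varepsilon^2\log^2(1/\varepsilon)}\le\sup_{(A,b)\in\mathcal D}T_\varepsilon\le\frac{C}{\varepsilon^2\log^2(1/\varepsilon)}.$$

*The lower bound is attained on a square image of side $O(\varepsilon^{-5})$, with a kernel whose fraction of mass at the origin is arbitrarily close to $1$.*

*Proof.* The upper bound is Theorem 2.2 with $\zeta=1/16$. For the lower bound, apply Proposition 4.2 to the sequence of Proposition 3.2. Since $Z$ is affine and injective, $\|\bar u(t)-\bar u(t')\|\ge c|t-t'|$. By (15), there is a constant $c_0>0$ such that $\|u^{k+1}-u^k\|\ge c_0\mu$ for $0\le k<N$ and small $\mu$. Take $\mu=2\varepsilon/c_0$. As $\|u^k\|\le1$, the stopping rule fails for every $k<N$, and so $T_\varepsilon\ge N$. □

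*Remark 4.4.* The examples are worst-case instances. Their data are real-valued with a few very bright pixels, and their kernels have large mass. Dividing $A$, $b$, and both $\lambda_i$ by that mass produces a kernel of mass one and leaves the iterates from a given $u^0$ unchanged. In that normalization, what stays fixed is the ratio of $\lambda_i$ to the lower bound on $b$.

## 5. Failure of convergence of the whole sequence

In this section, we turn to convergence of the iterates. The argument for Theorems 2.3 and 2.5 of [10] infers it from $\|u^{k+1}-u^k\|\to0$ and the compactness of $U$, and Remark 2.6 there extends the conclusion to all differentiable strongly convex $f$. The next theorem shows that this extension is false. Spirals are the classical obstruction for descent methods [2], and Tao [14] recently combined one with Whitney extension for a splitting method.

**Theorem 5.1.** *Let $\lambda_1,\lambda_2>0$ and $\nu=1$, and let $\eta_0$ be sufficiently small. On $1\times3$ images there are a strongly convex $f$ with Lipschitz gradient and a starting point for which the accumulation points of IRA form an ellipse.*

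*Proof.* We index the iterates by $k\ge K$, with $K$ large, and put

$$t^k=t^*+\frac{\theta}{10}\Big(1+\frac1{\log k}\Big)(\cos\log k,\ \sin\log k).$$

Here $g_k=\nabla\Psi(t^k)-\nabla\Psi(t^{k-1})$. Differentiation in $k$ gives $|t^k-t^{k-1}|+|g_k|\le C/k$ and $|g_{k+1}-g_k|\le C/k^2$.

Let $j<k$ and $d=|t^j-t^k|$. If $k\le2j$, comparing the angles gives $d\ge c(k-j)/j$. By (8), this pair satisfies (7) in either order with $\Lambda=C/j$. If $k>2j$, comparing the radii gives $d\ge c/\log^2j$, while $|g_j|$, $|g_k|$, and $|h_j-h_k|$ are $O(1/j)$. This pair satisfies (7) with $\Lambda=C(\log^4j)/j$. The sequence is therefore admissible for large $K$. Let $h$ be as in (6).

With the boundary conditions of [10], a $1\times3$ image has

$$R(u)=\tfrac13\big(|u_2-u_1|+|u_3-u_2|,\ |u_3-2u_2+u_1|+|u_3-u_2|\big).$$

Put

$$B'u=\tfrac13(u_3-u_1,\ u_1-3u_2+2u_3),\qquad Y(t)=\big(\tfrac12,\ \tfrac12+2t_1-t_2,\ \tfrac12+3t_1\big).$$

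Then $R(u)\ge B'u$ for all $u$. For $t\in Q$ we have $Y(t)\in U$ and $R(Y(t))=B'Y(t)=t$.

For small $\theta$, both eigenvalues of $-\nabla^2\Psi$ are at least $2$ on $[3\theta,8\theta]^2$. Extend each summand of $\Psi$ beyond $[3\theta,8\theta]$ by its second order Taylor polynomials at the endpoints, and call the result $\tilde\Psi$. Since $u\mapsto(B'u,u_1)$ is invertible, the function

$$f(u)=(h-\tilde\Psi)(B'u)+(u_1-\tfrac12)^2$$

is strongly convex with Lipschitz gradient.

Let $w=\nabla\Psi(t^{k-1})$. By (6), $Y(t^k)$ minimizes $f(u)+\langle w,B'u\rangle$. Since $R(u)\ge B'u$, with equality at $Y(t^k)$, it also minimizes $f+\langle w,R\rangle$. Thus IRA started at $Y(t^K)$ generates the sequence $Y(t^k)$. The angles $\log k$ tend to infinity with increments tending to zero, so the $t^k$ accumulate on a full circle. Its image under $Y$ is an ellipse. □

*Remark 5.2.* Both weights are needed. Let $\nu=1$ and, say, $\lambda_2=0$. The value of $R_1$ at the solution of the subproblem is nonincreasing in the weight, so $s_1^{k+1}$ is a nondecreasing function of $s_1^k$. Hence $\{s^k_1\}$ is monotone in $[\eta_0,8+\eta_0]$, and the weights converge. By strong convexity, so does $\{u^k\}$. Note also that the fitting term in Theorem 5.1 is not of the form (1), so the theorem does not contradict convergence for the Poisson model itself.

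## 6. Conclusion

We have determined how long the two-weight algorithm of [10] can run when its subproblems are solved exactly. For fixed per-pixel parameters and a small initial smoothing parameter, the worst case over the Poisson deblurring problems in $\mathcal D$ is of order $\varepsilon^{-2}\log^{-2}(1/\varepsilon)$, against $O(1/\varepsilon)$ for either regularizer alone. With fixed smoothing, strong convexity ensures convergence of the whole sequence for one regularizer but not for two. Our lower bound uses a blur, however faint. For pure denoising, $A=I$, with data bounded away from zero, Theorem 2.2 applies, and we do not know whether it is sharp.
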